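# Top-lexicographical polytopes with several orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the integer points of a box of $\mathbb{R}^n$ that satisfy $k$ lexicographical upper bounds, each with its own order of the coordinates. For every fixed $k\ge 2$, we prove that the worst-case extension complexity of their convex hull is $n^{3k/8+O(1)}$, where the $O(1)$ term is bounded independently of $k$. The lower bound is given by explicit 0/1 polytopes.

*Keywords:* Lexicographical polytopes, superdecreasing knapsacks, extension complexity.

---

Let $u\in\mathbb{Z}^n_+$, and fix $k$ linear orders of the coordinates, numbered from $1$ to $k$. We write $x\preccurlyeq_j y$ if $x=y$, or if $x_i<y_i$ for the first coordinate $i$ in order $j$ on which $x$ and $y$ differ. Given integer points $s^1,\dots,s^k$ of $[\mathbf 0,u]$, the associated *top-lexicographical polytope with $k$ orders* is
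$$P=\operatorname{conv}(S),\qquad S=\{x\in\mathbb{Z}^n:\ \mathbf 0\le x\le u,\ \ x\preccurlyeq_j s^j\text{ for }j=1,\dots,k\}.$$
Other integer boxes reduce to this case by translation.

A knapsack constraint $ax\le b$ with nonnegative data is *superdecreasing* if $\sum_{i>h}a_iu_i\le a_h$ for all $h$. Such constraints define the same integer sets as lexicographical upper bounds, see Gupte [8] and Barbato, Grappe, Lacroix and Pira [3]. The polytopes above are thus the integer hulls of bounded knapsack problems with $k$ rows, each row being superdecreasing after its own permutation of the items.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. It is at most the number of vertices, does not increase when passing to a face, and is subadditive under Minkowski sums. We denote by $\operatorname{xc}_k(n)$ the largest extension complexity of a top-lexicographical polytope of $\mathbb{R}^n$ with $k$ orders.

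For one order, $O(n)$ inequalities describe $P$. This is due to Laurent and Sassano [10] in the 0/1 case, and to Gupte [8] and Adams et al. [1] for general boxes. Barbato et al. [3] derive the description from an extended formulation of the componentwise maximal points. The size remains linear for any number of upper and lower bounds that share the same order [3, 8].

Less is known when the orders differ. Eldredge and Gupte [4] propose the polyhedral study of such intersections as a research topic. For a related problem on integers compared under several permutations, Gupte [9] proves NP-hardness, and gives a polynomial enumeration when the number of comparisons is bounded. Listing the maximal points as in [3] gives $\operatorname{xc}_k(n)=O(n^k)$ for fixed $k$. To our knowledge, neither a better upper bound nor a superlinear lower bound has been published for fixed $k$.

In this paper, we determine the exponent up to an additive constant. Theorems 5 and 10 state that, for all $k,n\ge2$,
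$$k^{-O(k)}\,n^{(3\lfloor k/2\rfloor-1)/4}\ \le\ \operatorname{xc}_k(n)\ \le\ k^{O(k)}\,n^{3k/8+3/4}(\log n)^{k/2},\tag{1}$$
where the implied constants are absolute and logarithms are in base 2. In particular, four orders may already require $\Omega(n^{5/4})$ inequalities. Moreover, no bound of the form $g(k)\,n^{O(1)}$ holds, as Gajarský et al. [7] showed for independent sets of size $k$.

We use two classical facts.

* (Balas [2]) For polytopes $Q_1,\dots,Q_N$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_iQ_i)\le\sum_i(\operatorname{xc}(Q_i)+1)$.
* (Yannakakis [16]) Consider the matrix of values, at some points of a polytope $Q$, of some affine functions that are nonnegative on $Q$. Its positive entries can be covered by $\operatorname{xc}(Q)+1$ *rectangles*, that is, submatrices with no zero entry.

Section 1 proves the upper bound. We cover the maximal points in two different ways, and bound the product of the two costs. Section 2 proves the lower bound, with a construction that groups the orders in pairs, each pair storing information about the next one. Section 3 gathers the consequences and discusses two-sided constraints, for which our bounds do not match.

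## 1. Covering the componentwise maximal points

Let $P^\downarrow=P+\mathbb{R}^n_-$. A polytope is *admissible* if it is contained in $P^\downarrow$. The *cost* of a family of polytopes $Q_1,\dots,Q_N$ is $\sum_i(\operatorname{xc}(Q_i)+1)$. Our starting point is the reduction to maximal points used in [3].

**Observation 1.** *If a family of admissible polytopes of cost $c$ covers the componentwise maximal points of $S$, then $\operatorname{xc}(P)\le c+2n$.*

*Proof.* Decreasing a coordinate preserves every lexicographical upper bound, hence $P=P^\downarrow\cap\mathbb{R}^n_+$. If $Q$ is the convex hull of the family, then $P=\{x:\mathbf 0\le x\le y\text{ for some }y\in Q\}$, and Balas' bound applies. □

### 1.1. Groups of orders

Let $x$ be a maximal point of $S$, distinct from $s^1,\dots,s^k$. The *exit* $e_j$ of order $j$ is the first coordinate, in that order, on which $x$ and $s^j$ differ. We say that order $j$ *passes* the coordinates that precede $e_j$. If it passes $i$, then $x_i=s^j_i$.

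Let $p^{j,e}$ be the point that equals $s^j$ before $e$ in order $j$, equals $s^j_e-1$ on $e$, and equals $u$ after $e$. The componentwise minimum of the points $p^{j,e_j}$ belongs to $S$ and dominates $x$. By maximality,
$$x=\min_j\,p^{j,e_j}.\tag{2}$$

We give each order $j$ a *parent* by one of two rules.

(a) If some order passes $e_j$, the parent of $j$ is the least such order.

(b) Otherwise, it is the least $j'$ with $e_{j'}=e_j$, possibly $j$ itself.

The *type* of $x$ records the parent of each order and the rule used. There are at most $(2k)^k$ types. Until Theorem 5, we fix a type that occurs.

The *groups* are the connected components of the graph joining each order to its parent. A *state* of a group $G$ is a tuple $\pi_G=(e_j)_{j\in G}$ arising from some maximal point of the fixed type. For such a state, define $y(\pi_G)$ and $\tau(\pi_G)$ in $\mathbb{R}^n$ by
$$y(\pi_G)_i=\min\big(\{u_i\}\cup\{s^j_i: j\in G\text{ passes }i\}\big),\qquad \tau(\pi_G)=y(\pi_G)-\min_{j\in G}p^{j,e_j}.$$
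The vector $\tau(\pi_G)$ is nonnegative and vanishes outside the exits of $\pi_G$. Given an arbitrary choice $\pi=(\pi_G)_G$ of one state per group, let
$$x(\pi)=\min_G\,y(\pi_G)-\sum_G\tau(\pi_G).\tag{3}$$

**Lemma 2.** *The following hold.*

*(i) Each group contains an order whose exit determines the state of the group. In particular, a group has at most $n$ states.*

*(ii) Every point $x(\pi)$ belongs to $P^\downarrow$.*

*(iii) Every maximal point of the fixed type is of the form $x(\pi)$.*

*Proof.* (i) We first show that $e_j$ is determined by the exit of the parent $j'$ of $j$. This is clear under rule (b). Under rule (a), the set $I$ of coordinates passed by $j'$ depends only on $e_{j'}$ and contains $e_j$. Since $x$ agrees with $s^{j'}$ on $I$, the exit $e_j$ is the first element of $I$, in order $j$, on which $s^j$ and $s^{j'}$ differ.

Within a group, following parents always leads to the same cycle, possibly a loop. The exit of any order of this cycle therefore determines the state.

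(ii) Since the vectors $\tau$ are nonnegative, $x(\pi)\le y(\pi_G)-\tau(\pi_G)$ for every $G$. Hence $x(\pi)\le\min_jp^{j,e_j}$, and the latter point is in $S$.

(iii) Let $\pi$ consist of the states of the maximal point $x$. By (2), we have $x=\min_G(y(\pi_G)-\tau(\pi_G))$. We compare this with (3) on a coordinate $i$.

If no order passes $i$, then $y(\pi_G)_i=u_i$ for all $G$. The orders with exit $i$ have the same parent, so at most one $\tau(\pi_G)_i$ is nonzero. The two expressions thus agree.

If some order passes $i$, it suffices to show that $\tau(\pi_G)_i=0$ for all $G$. We may assume that an order of $G$ has exit $i$. Its parent $j'\in G$ passes $i$, whence
$$y(\pi_G)_i\le s^{j'}_i=x_i\le y(\pi_G)_i-\tau(\pi_G)_i .\qquad □$$

### 1.2. Two ways of covering

We partially order the states of $G$ by setting $\pi_G\le\pi'_G$ if, for each $j\in G$, the exit $e_j$ comes no later than $e'_j$ in order $j$. The map $y$ is nonincreasing for this order. The first way of covering uses chains. It relies on the threshold rounding behind the Lovász extension [12].

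**Lemma 3.** *For each group $G$, let $C_G$ be a nonempty chain of states. The points $x(\pi)$ with $\pi\in\prod_GC_G$ lie in a single admissible polytope of extension complexity $O(k^2n)$.*

*Proof.* Let $v_{i,0}<\dots<v_{i,q_i}$ be the distinct values among $s^1_i,\dots,s^k_i,u_i$. Introduce a variable $\lambda_\sigma$ for each state $\sigma$ of each chain, and a variable $z_{i,l}$ for each coordinate $i$ and each $l=1,\dots,q_i$. Let $Q$ be the projection onto $x$ of the system
$$\begin{aligned}
&\lambda\ge0,\qquad \sum_{\sigma\in C_G}\lambda_\sigma=1&&\text{for all }G,\\
&0\le z_{i,l}\le\sum_{\sigma\in C_G:\ y(\sigma)_i\ge v_{i,l}}\lambda_\sigma&&\text{for all }i,l,G,\\
&x_i=v_{i,0}+\sum_{l=1}^{q_i}(v_{i,l}-v_{i,l-1})z_{i,l}-\sum_G\sum_{\sigma\in C_G}\lambda_\sigma\tau(\sigma)_i&&\text{for all }i.
\end{aligned}$$
It has $O(k^2n)$ inequalities. Taking for $\lambda$ the incidence vector of $\pi$, and $z$ as large as possible, gives $x=x(\pi)$.

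To see that $Q$ is admissible, consider a solution $(x,\lambda,z)$. For each $G$, divide $[0,1)$ into consecutive intervals of lengths $\lambda_\sigma$, following $C_G$ in increasing order. Draw a single uniform point of $[0,1)$, and let $\pi_G$ be the state whose interval contains it.

The states with $y(\sigma)_i\ge v_{i,l}$ form an initial segment of each chain. Therefore
$$\Pr\Big[\min_Gy(\pi_G)_i\ge v_{i,l}\Big]=\min_G\sum_{\sigma\in C_G:\ y(\sigma)_i\ge v_{i,l}}\lambda_\sigma\ \ge\ z_{i,l}.$$
It follows that $x\le\mathbb{E}[x(\pi)]$, and Lemma 2(ii) gives $x\in P^\downarrow$. □

The second way uses antichains. It adapts the partition devised by Overmars and Yap [14] for Klee's measure problem. Let $w=\lceil\sqrt n\,\rceil$.

**Lemma 4.** *For each group $G$, let $K_G$ be a set of states. When $|G|=2$, assume that $K_G$ is a union of at most $L_G$ antichains. Set*
$$W_G=\begin{cases}(k+1)w&\text{if }|G|=1,\\ 2(k+1)wL_G&\text{if }|G|=2,\\ n&\text{if }|G|\ge3.\end{cases}$$
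*Then the points $x(\pi)$ with $\pi\in\prod_GK_G$ are covered by at most $\prod_GW_G$ admissible polytopes, each of extension complexity at most $kw$.*

*Proof.* We branch on the groups one after another, marking coordinates along each branch. Initially, nothing is marked.

If $|G|\ge3$, we branch on the state of $G$. Otherwise, we split each order of $G$ into intervals, called *windows*, by cutting after every $w$-th coordinate and after every marked coordinate. We branch on the windows that contain the exits of $G$, discard the empty branches, and mark the coordinates of the chosen windows.

Along a branch, at most $kw$ coordinates are marked, so an order has at most $(k+1)w$ windows. When $|G|=2$, an antichain can be listed so that one exit moves forward and the other moves backward. It thus meets at most $2(k+1)w$ pairs of windows. In all cases, $G$ creates at most $W_G$ branches.

At a leaf, each group is restricted to a set $K'_G$ of states, and $|K'_G|\le w$ by Lemma 2(i). The value $y(\pi_G)_i$ depends only on which orders of $G$ pass $i$. Hence it can vary over $K'_G$ only if $i$ lies in a window chosen for $G$ and is not its last element. In that case $i$ becomes marked, so it is the last element of its window in every order of every later group.

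Consequently, for each $i$, the value $y(\pi_G)_i$ varies for at most one group. By (3), there are maps $\xi_G$ such that $x(\pi)=\sum_G\xi_G(\pi_G)$ on $\prod_GK'_G$. The convex hull of these points is a Minkowski sum of at most $k$ polytopes with at most $w$ vertices each. It is admissible by Lemma 2(ii). □

### 1.3. The upper bound

Long chains favor Lemma 3, and their absence favors Lemma 4. We balance the two.

**Theorem 5.** *For $k,n\ge2$, we have $\operatorname{xc}_k(n)\le k^{O(k)}\,n^{3k/8+3/4}(\log n)^{k/2}$.*

*Proof.* Fix a type.

**Claim 6.** *The states of a group can be partitioned into at most $\log n+2$ classes with the following property. For each class there is an integer $L$ such that the class is both a union of at most $2n/L$ chains and a union of at most $L$ antichains.*

*Proof.* Repeatedly remove a longest chain from the remaining states. For $L=1,2,4,\dots,2^{\lceil\log n\rceil}$, form a class from the removed chains whose cardinality lies in $(L/2,L]$. There are at most $2n/L$ of them. When the first one was removed, no remaining chain had more than $L$ elements. By Mirsky's theorem [13], a poset with no chain of more than $L$ elements is a union of at most $L$ antichains. ■

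Apply the claim to the groups of size two. For every other group, put all the states in one class. Choose a class $K_G$ for each group, with parameter $L_G$ when $|G|=2$. Then $K_G$ is a union of at most $N_G$ chains, where $N_G$ equals $1$, $2n/L_G$ or $n$ according as $|G|=1$, $|G|=2$ or $|G|\ge3$.

Lemmas 3 and 4 give two admissible families covering the points $x(\pi)$ with $\pi\in\prod_GK_G$. Their costs are $O(k^2n)\prod_GN_G$ and $O(k\sqrt n)\prod_GW_G$. Since $w\le2\sqrt n$,
$$N_GW_G\le\begin{cases}2(k+1)\,n^{1/2}&\text{if }|G|=1,\\ 8(k+1)\,n^{3/2}&\text{if }|G|=2,\\ n^2&\text{if }|G|\ge3.\end{cases}$$
In each case, $N_GW_G\le8(k+1)\,n^{3|G|/4}$. The sizes of the groups add up to $k$, so the product of the two costs is at most $k^{O(k)}n^{3k/4+3/2}$. The cheaper family thus costs at most $k^{O(k)}n^{3k/8+3/4}$.

Take the union of the cheaper families over all types and all choices of classes. There are at most $(2k)^k(\log n+2)^{k/2}$ such combinations. Add, as singletons, those of $s^1,\dots,s^k$ that belong to $S$. By Lemma 2(iii), all the maximal points are covered, and Observation 1 concludes. □

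## 2. A matching construction

In the proof of Theorem 5, only groups of size two attain the exponent $3|G|/4$. Accordingly, our example has $2d$ orders, where orders $2g-1$ and $2g$ form *pair* $g$. All pairs but the first will contribute three independent digits, each taking about $n^{1/4}$ values.

### 2.1. The polytope

Let $d,m\ge1$ and $B=2m$. A *label* is a quadruple $t=(a,b,c,f)$ of integers with $0\le a,b,c<m$ and $0\le f<B$. Let $T$ be the set of labels. The *height* of $t$ is $h=a+b$, and its two *ranks* are
$$\alpha(t)=B^2a+Bc+f,\qquad \beta(t)=B^2b+B(B-1-c)+(B-1-f).$$

For $\mathbf t=(t_1,\dots,t_d)\in T^d$, we write $a_g,b_g,c_g,f_g,h_g$ for the entries and the height of $t_g$. We set $\rho_{2g-1}=\alpha(t_g)$ and $\rho_{2g}=\beta(t_g)$. For $r\in\{1,2,3\}$, let $\rho_j^{(r)}=\lfloor\rho_j/B^{3-r}\rfloor$ be the number formed by the $r$ leading digits of $\rho_j$ in base $B$. All these quantities are viewed as functions on $T^d$. The lower digits of the two ranks are complementary, so
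$$\rho^{(r)}_{2g-1}+\rho^{(r)}_{2g}=B^{r-1}(h_g+1)-1.\tag{4}$$

Let $n\ge96d^2m^4$ and $u=\mathbf 1$. We name some of the $n$ coordinates as follows.

* There is one *stopper*.
* Each pair $g$ has a *selector* $(g,t)$ for every label $t$. Its *key* is $\alpha(t)$ in order $2g-1$ and $\beta(t)$ in order $2g$.
* There is a *connector* $\gamma=(j,r,v,j',r',v')$ for all orders $j<j'$ in different pairs, all $r,r'\in\{1,2,3\}$ with $r+r'=4$, and all integers $1\le v<B^r$ and $1\le v'<B^{r'}$. It is *attached* to $j$ and $j'$. Its key is $vB^{3-r}$ in order $j$ and $v'B^{3-r'}$ in order $j'$.

This uses at most $1+2dm^4+2d(d-1)\cdot3B^4\le96d^2m^4$ coordinates.

Order $j$ begins with the selectors of its pair and the connectors attached to $j$, sorted by increasing key. Among equal keys, connectors come before selectors, and other ties are broken arbitrarily. Next comes the stopper, and then all the remaining coordinates. The point $s^j$ is $0$ on the stopper and on the connectors attached to $j$, and is $1$ elsewhere. This defines $P$.

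Suppose that a 0/1 point $x$ equals $1$ on the stopper. Its first difference with $s^j$ occurs no later than the stopper. Hence $x\preccurlyeq_js^j$ if and only if this first difference occurs on a selector. On the face of $P$ where the stopper equals $1$, the inequalities
$$\sum_{t\in T}(1-x_{(g,t)})\ge1\qquad\text{for }g=1,\dots,d$$
are therefore valid. Let $F$ be the subface on which they are all tight.

A 0/1 point of $F$ has exactly one zero selector $(g,t_g)$ in each pair, and so determines $\mathbf t\in T^d$. Given $\mathbf t$, constraint $j$ says precisely that the connectors attached to $j$ with key at most $\rho_j$ are zero. Writing $[\cdot]$ for the indicator of a condition, the constraints amount to
$$x_\gamma\le\chi_\gamma(\mathbf t):=[\rho_j^{(r)}<v]\,[\rho_{j'}^{(r')}<v']\qquad\text{for every connector }\gamma=(j,r,v,j',r',v').\tag{5}$$
For each $\mathbf t\in T^d$, fix a corresponding 0/1 point $x^{\mathbf t}$ of $F$ that satisfies (5) with equality.

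### 2.2. Valid inequalities

Let $\mathcal C$ be the convex cone of the functions on $T^d$ of the form
$$\varphi(\mathbf t)=\sum_{g=1}^d\varphi_g(t_g)-\sum_\gamma\mu_\gamma\chi_\gamma(\mathbf t),\qquad \varphi_g:T\to\mathbb{R},\quad\mu_\gamma\ge0.\tag{6}$$
For $\Omega\subseteq T^d$, let $\mathcal C(\Omega)$ be the cone of the functions on $T^d$ that agree on $\Omega$ with a member of $\mathcal C$. It contains every function of a single label, and it grows when $\Omega$ shrinks. We call $\Omega$ *exposed* if it is the zero set of a nonnegative member of $\mathcal C$.

**Observation 7.** *Let $\Omega$ be exposed, and let $\psi\in\mathcal C(\Omega)$ be nonnegative. Then $\{\mathbf t\in\Omega:\psi(\mathbf t)=0\}$ is exposed. Moreover, some affine function is nonnegative on $F$ and takes the value $\psi(\mathbf t)$ at $x^{\mathbf t}$ for all $\mathbf t\in\Omega$.*

*Proof.* Take a member of $\mathcal C$ that agrees with $\psi$ on $\Omega$, and add a large multiple of a function exposing $\Omega$. The result $\varphi\in\mathcal C$ equals $\psi$ on $\Omega$ and is positive elsewhere. This proves the first statement.

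Write $\varphi$ as in (6). The affine function
$$\sum_{g,t}\varphi_g(t)(1-x_{(g,t)})-\sum_\gamma\mu_\gamma x_\gamma$$
equals $\varphi(\mathbf t)$ at $x^{\mathbf t}$. By (5) and $\mu\ge0$, it is nonnegative at every 0/1 point of $F$. □

The obstacle is the sign condition on $\mu$. The next lemma shows that, between two pairs, a single product suffices to remove it.

**Lemma 8.** *Let $g\ne g'$ and $\Omega\subseteq T^d$ be such that $h_gh_{g'}\in\mathcal C(\Omega)$. Let $j$ and $j'$ be orders of the pairs $g$ and $g'$, and let $r,r'\in\{1,2,3\}$ satisfy $r+r'=4$. Then every function of $(\rho_j^{(r)},\rho_{j'}^{(r')})$ belongs to $\mathcal C(\Omega)$.*

*Proof.* Let $\theta$ be a real function on $\{0,\dots,B^r-1\}\times\{0,\dots,B^{r'}-1\}$, and set
$$\Delta\theta(v,v')=\theta(v,v')-\theta(v-1,v')-\theta(v,v'-1)+\theta(v-1,v'-1).$$
By telescoping, there are functions $\theta_1$ and $\theta_2$ such that
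$$\theta(y,y')=\theta_1(y)+\theta_2(y')+\sum_{v=1}^{B^r-1}\sum_{v'=1}^{B^{r'}-1}\Delta\theta(v,v')\,[y<v]\,[y'<v'].$$
Thus $\theta(\rho_j^{(r)},\rho_{j'}^{(r')})\in\mathcal C$ whenever $\Delta\theta\le0$.

Since $\Delta(yy')=1$, this applies to $-yy'$. For arbitrary $\theta$, it also applies to $\theta-\lambda yy'$ with $\lambda>0$ large enough. Use the latter function for $(j,j')$, and use $-\lambda yy'$ for the three other choices of one order in each of the two pairs. Summing gives
$$\theta(\rho_j^{(r)},\rho_{j'}^{(r')})-\lambda\big(\rho^{(r)}_{2g-1}+\rho^{(r)}_{2g}\big)\big(\rho^{(r')}_{2g'-1}+\rho^{(r')}_{2g'}\big)\in\mathcal C.$$
By (4), the subtracted term equals $\lambda B^2h_gh_{g'}$ plus functions of a single label. It therefore belongs to $\mathcal C(\Omega)$, and adding it back proves the lemma. □

We now obtain the products $h_gh_{g'}$ one pair at a time. We fix the first height, and force each entry $f_g$ to store the next height. The *free digits* are the $D=3d-1$ entries
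$$a_1,c_1,\quad a_2,b_2,c_2,\quad\dots,\quad a_d,b_d,c_d.$$

**Lemma 9.** *There is an exposed set $\Omega$ on which the vector of free digits takes every value in $\{0,\dots,m-1\}^D$, and such that every function of two free digits belongs to $\mathcal C(\Omega)$.*

*Proof.* For $g=1,\dots,d$, let
$$\Omega_g=\{\mathbf t\in T^d:\ h_1=m-1,\ \ f_i=h_{i+1}\text{ for }1\le i<g\}.$$
We prove by induction on $g$ that $\Omega_g$ is exposed and that $h_gh_{g'}\in\mathcal C(\Omega_g)$ for all $g'>g$.

The set $\Omega_1$ is the zero set of $(h_1-m+1)^2\in\mathcal C$. On this set, $h_1h_{g'}=(m-1)h_{g'}$ is a function of a single label.

Assume the statement for some $g<d$, and let $g'>g$. The entry $f_g$ is the last digit of $\rho^{(3)}_{2g-1}$, and $h_{g'}=\rho^{(1)}_{2g'-1}+\rho^{(1)}_{2g'}$. Lemma 8 with $(r,r')=(3,1)$ yields
$$f_gh_{g'}\in\mathcal C(\Omega_g)\qquad\text{and}\qquad -f_gh_{g'}\in\mathcal C(\Omega_g).\tag{7}$$
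Taking $g'=g+1$, we get $(f_g-h_{g+1})^2\in\mathcal C(\Omega_g)$. By Observation 7, $\Omega_{g+1}$ is exposed. On this set we have $h_{g+1}h_{g'}=f_gh_{g'}$, so (7) completes the induction.

Let $\Omega=\Omega_d$. The hypothesis of Lemma 8 now holds for any two pairs. Each free digit of pair $g$ is a function of $\rho^{(2)}_{2g-1}$ or of $\rho^{(2)}_{2g}$. Taking $(r,r')=(2,2)$ thus handles two free digits from different pairs. A function of two digits of the same pair depends on a single label.

Finally, any choice of the free digits extends to a member of $\Omega$: take $b_1=m-1-a_1$, $f_d=0$, and $f_g=h_{g+1}<B$ for $g<d$. □

### 2.3. The lower bound

Lemma 9 leads to a lopsided version of the unique disjointness matrix of Fiorini et al. [6]. Lower bounds for lopsided versions were given by Lee et al. [11] and Sinha [15]. We need the full exponent $D$, so we include a proof.

A *sunflower* is a family of distinct sets whose pairwise intersections are all equal. Erdős and Rado [5] showed that a family of more than $D!\,q^D$ sets of size $D$ contains a sunflower with $q+1$ members.

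**Theorem 10.** *For $k,n\ge2$, we have $\operatorname{xc}_k(n)\ge k^{-O(k)}\,n^{(3\lfloor k/2\rfloor-1)/4}$. The bound holds already for $u=\mathbf 1$.*

*Proof.* Identify each $z\in\{0,\dots,m-1\}^D$ with the subset $\{(i,z_i):i=1,\dots,D\}$ of $E=\{1,\dots,D\}\times\{0,\dots,m-1\}$. For $R\subseteq E$, define
$$M(R,z)=(|R\cap z|-1)^2=\Big(\sum_{i=1}^D[(i,z_i)\in R]-1\Big)^2.$$
For fixed $R$, this function is nonnegative and is a sum of functions of at most two entries of $z$. For each $z$, choose a member $\mathbf t$ of the set $\Omega$ of Lemma 9 with free digits $z$. By that lemma and Observation 7, $M$ is a matrix of values, at the points $x^{\mathbf t}$, of affine functions that are nonnegative on $F$. Its positive entries can thus be covered by $\operatorname{xc}(P)+1$ rectangles.

**Claim 11.** *Covering the positive entries of $M$ requires at least $m^D/\kappa$ rectangles, where $\kappa=(D!)^2(3D)^{D+1}$.*

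*Proof.* Let $R$ contain each element of $E$ independently with probability $1/D$. Define the *weight* of a rectangle $\mathcal R\times Z$ as
$$\sum_{z\in Z}\Pr[R\in\mathcal R\mid R\cap z=\emptyset].$$
The entries with $R\cap z=\emptyset$ are positive, so the weights in a cover add up to at least $m^D$. It remains to bound each weight by $\kappa$.

For $z\in Z$, let $q(z)\ge1$ be the largest size of a sunflower of $Z$ having $z$ as a member. The sets with $q(z)=q$ include no sunflower with $q+1$ members. Hence there are at most $D!\,q^D$ of them.

Fix such a set $z$, and a sunflower of $Z$ of size $q$ containing it. For its other $q-1$ members $z'$, the sets $z'\setminus z$ are nonempty and pairwise disjoint. Each of them meets $R$ in exactly one element with probability at least
$$\frac1D\Big(1-\frac1D\Big)^{D-1}\ge\varepsilon:=\frac1{3D}.$$
These $q-1$ events and the event $R\cap z=\emptyset$ are mutually independent. If one of them occurs together with $R\cap z=\emptyset$, then $M(R,z')=0$, and so $R\notin\mathcal R$. Therefore the weight is at most
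$$\sum_{q\ge1}D!\,q^D(1-\varepsilon)^{q-1}\le(D!)^2\sum_{q\ge1}\binom{q+D-1}{D}(1-\varepsilon)^{q-1}=(D!)^2\varepsilon^{-D-1}=\kappa.\qquad ■$$

We have shown that $\operatorname{xc}(P)+1\ge m^D/\kappa$. Now let $d=\lfloor k/2\rfloor$. If $k$ is odd, add the vacuous constraint $x\preccurlyeq_k\mathbf 1$. We may assume that $n\ge96d^2$, since otherwise the asserted bound is at most $1$ for a suitable implied constant. Take
$$m=\Big\lfloor\Big(\frac{n}{96d^2}\Big)^{1/4}\Big\rfloor\ge\frac12\Big(\frac{n}{96d^2}\Big)^{1/4}.$$
As $D=3d-1$ and $\kappa=k^{O(k)}$, the theorem follows. □

## 3. Consequences and two-sided constraints

The exponent in Theorem 10 equals $3k/8-1/4$ for even $k$, and $3k/8-5/8$ for odd $k$. Together with Theorem 5, this gives the following.

**Corollary 12.** *For every fixed $k\ge2$,*
$$\operatorname{xc}_k(n)=\Omega\big(n^{3k/8-5/8}\big)\qquad\text{and}\qquad\operatorname{xc}_k(n)=O\big(n^{3k/8+1}\big).$$
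*If $k\to\infty$ and $k=n^{o(1)}$, then $\operatorname{xc}_k(n)=n^{(3/8+o(1))k}$.*

Finally, consider two-sided constraints $r^j\preccurlyeq_jx\preccurlyeq_js^j$, where $r^j$ and $s^j$ are integer points of the box. Theorem 10 still applies, by taking $r^j=\mathbf 0$. The proof of Theorem 5 does not, because the feasible set need not be closed under decreasing a coordinate. The windows of Lemma 4 can still be used.

**Theorem 13.** *For $k,n\ge2$, the convex hull of the integer points of $[\mathbf 0,u]$ satisfying $r^j\preccurlyeq_jx\preccurlyeq_js^j$ for $j=1,\dots,k$ has extension complexity at most $k^{O(k)}n^{k/2+1}$.*

*Proof.* We may assume that $r^j\preccurlyeq_js^j$ and $r^j\ne s^j$ for all $j$, as otherwise there is at most one feasible point. Let $i$ be the first coordinate of order $j$ on which $r^j$ and $s^j$ differ. Constraint $j$ fixes the earlier coordinates, and splits into the cases $x_i=r^j_i$, $\ r^j_i<x_i<s^j_i$ and $x_i=s^j_i$. Each case consists of bounds on coordinates and at most one one-sided lexicographical constraint. Fix one of the $3^k$ combinations of cases.

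Process the one-sided constraints in turn. Split the current order into at most $(2k+1)w$ windows of at most $w$ coordinates, each marked coordinate forming a window by itself. Branch on the window containing the first difference between $x$ and the bounding point, and mark the coordinates of that window. One more branch accounts for equality.

The constraint now fixes the coordinates before the chosen window, and imposes a strict lexicographical inequality on that window. On a window with one coordinate, this inequality is a bound. The longer windows chosen along a branch are pairwise disjoint.

Within any box, a strict one-sided lexicographical inequality selects an initial or a final segment of the integer points. The convex hull at a nonempty leaf is thus a Cartesian product of segments and of lexicographical polytopes with one order. By [3, Corollary 10], such a polytope is described by at most four inequalities per coordinate, so the product needs at most $4n$. There are at most $3^k((2k+1)w+1)^k$ leaves, and Balas' bound concludes. □

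For two-sided constraints, the coefficient of $k$ in the worst-case exponent therefore lies between $3/8$ and $1/2$. We leave its value open.
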